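# Estimating the Ratio of Two Alternately Sampled Functions at Almost Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument with a single channel has to measure two proportional signals, $f$ and $rf$, in turn. With $n$ equally spaced noisy readings of each, a worst-case mean squared loss of order $1/n$ for the ratio $r$ requires Hölder smoothness $\alpha\ge 1/2$. We show that for a fixed $f$ and almost every $n$, the threshold is $1/4$. For $1/4<\alpha<1/2$, we also count the sample sizes $n\le N$ at which the efficiency falls below a level $\kappa$. The best bound an estimator can guarantee is $N^{1/(2\alpha)-1}$ times a power of $\log N$, and the critical power is the $\kappa$-quantile of the Dickman distribution. It is approached by discarding the readings whose times are fractions with small denominators.

## 1. Introduction

Isotope ratios are often measured with one detector that alternates between two drifting beams, and the readings are then aligned by interpolation ([3], [4]). Markovic and Wang [11] studied this problem as a nonparametric regression. They showed that the mismatch in time is harmless when the signal is smooth enough. In this work, we ask how often the mismatch does any harm when the signal is rougher than they allow.

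We use their model with equally spaced, alternating times. We observe

$$x_i=rf(p_i)+z_i,\qquad p_i=\frac in\qquad(i=1,\dots,n)$$

and

$$y_i=f(t_i)+w_i,\qquad t_i=\frac{2i-1}{2n}\qquad(i=1,\dots,n),$$

with independent errors $z_i\sim\mathcal N(0,\sigma_1^2)$ and $w_i\sim\mathcal N(0,\sigma_2^2)$. Our assumptions are the following.

- The ratio $r\in\mathbb R$ and the noise levels $\sigma_1,\sigma_2>0$ are fixed.
- The unknown function $f$ is not identically zero and does not depend on $n$.
- The function $f$ lies in the space $C^\alpha$ of functions on $[0,1]$ with $[f]_\alpha=\sup_{s\ne t}|f(s)-f(t)|/|s-t|^\alpha<\infty$. This space has the norm $\sup|f|+[f]_\alpha$.

An estimator $\hat r_n$ uses the $2n$ observations above, and its loss is $R_n=\mathbb E[(\hat r_n-r)^2]$. We compare $R_n$ with $V/n$, where

$$V=\frac{\sigma_1^2+r^2\sigma_2^2}{\|f\|^2},\qquad \|f\|^2=\int_0^1f^2 .$$

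This is the asymptotic Cramér–Rao bound when $f$ is known up to a constant factor.

Lemma 4.1 of [11] gives a conditional loss $O(1/n)$ when $\sum_i(f(p_i)-f(t_i))^2=O(1)$. Hölder continuity guarantees this only for $\alpha\ge1/2$. In the worst case the exponent $1/2$ cannot be lowered, because multiplying $f$ by $1+n^{-\alpha}\cos^2(\pi nt)$ has the same effect on the data as multiplying $r$ by $1+n^{-\alpha}$. The minimax rates of Gao and Han [7] for an additive model on two shifted grids contain the corresponding term.

That perturbation, however, is built for one value of $n$, while the signal in an experiment does not depend on the sampling rate. *At how many sample sizes can one function be difficult?* Rates for individual functions have been studied in other regression problems ([1], [2]), but to our knowledge this question has not been considered.

The answer depends on the times that different sample sizes share, which are the fractions with small denominators. Our estimator therefore avoids them. Fix $\lambda\in(0,1]$, and let $G_n$ be the least integer for which both

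$$I_n=\{i\le n:\gcd(i,n)\le G_n\},\qquad J_n=\{i\le n:\gcd(2i-1,n)\le G_n\}$$

have at least $\lambda n$ elements. For $\lambda=1$, nothing is discarded.

Let $K=K_n$ be nondecreasing positive integers with $K_n\to\infty$, $K_{2n}\le2K_n$ and $K_n=O(\log\log n)$. They may grow arbitrarily slowly. With $\chi_0=1$ and $\chi_k(t)=\sqrt2\cos(\pi kt)$, define $X,Y\in\mathbb R^K$ by

$$X_k=\frac1{|I_n|}\sum_{i\in I_n}x_i\chi_k(p_i),\qquad Y_k=\frac1{|J_n|}\sum_{i\in J_n}y_i\chi_k(t_i)\qquad(0\le k<K).$$

We apply the least squares ratio discussed in [11] to these vectors:

$$\hat r_n^{\lambda}=\frac{\langle X,Y\rangle}{\max(\|Y\|^2,\,1/n)} .$$

This estimator uses neither $\alpha$ nor the noise variances.

We say that a statement holds for *almost every* $n$ if it holds along a set of natural density one. The first two propositions locate the threshold at $1/4$ and give the rate below it.

**Proposition 1.1.** *For every $r$ and every nonzero $f\in C^\alpha$, the estimator $\hat r_n^1$ satisfies, for almost every $n$,*

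$$R_n=(1+o(1))\frac Vn\quad\text{if }\alpha>\tfrac14,\qquad\qquad R_n=O(K_n^5\,n^{-4\alpha})\quad\text{if }0<\alpha\le\tfrac14 .$$

**Proposition 1.2.** *Let $0<\alpha\le1/4$ and $\Gamma,\varepsilon>0$. For every sequence of estimators, there are $r\in[1,2]$ and $f\in C^\alpha$ with $1/2\le f\le1$ such that $\{n:R_n>\Gamma n^{-4\alpha}\}$ has upper density at least $1-\varepsilon$.*

Our main result counts the exceptions between the two thresholds. For $0<\kappa<1$, let

$$E_\kappa(N)=\#\Big\{n\le N:\ R_n>\frac V{\kappa n}\Big\}.$$

Let $\rho$ be Dickman's function, the continuous solution of $x\rho'(x)=-\rho(x-1)$ for $x>1$ with $\rho=1$ on $[0,1]$. With $\gamma$ denoting Euler's constant, the Dickman distribution function is

$$F(u)=e^{-\gamma}\int_0^u\rho(x)\,dx .$$

It increases continuously and strictly from $0$ to $1$. We write $u_\kappa=F^{-1}(\kappa)$.

**Proposition 1.3.** *Let $1/4<\alpha<1/2$ and $0<\kappa<1$.*

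*(a) If $\kappa<\lambda<1$, then for every $r$ and every nonzero $f\in C^\alpha$, the estimator $\hat r_n^\lambda$ satisfies*

$$E_\kappa(N)\le N^{\frac1{2\alpha}-1}(\log N)^{u_\lambda+o(1)} .$$

*(b) If $0<u<u_\kappa$, then every sequence of estimators satisfies*

$$\limsup_{N\to\infty}\frac{E_\kappa(N)}{N^{\frac1{2\alpha}-1}(\log N)^{u}}=\infty$$

*for all $(r,f)$ in a dense $G_\delta$ subset of $\mathbb R\times C^\alpha$.*

Letting $\lambda$ decrease to $\kappa$, we see that every power of $\log N$ above $u_\kappa$ can be guaranteed and that no power below it can. Both lower bounds allow the estimators to know $\alpha$, $\sigma_1$ and $\sigma_2$.

**Remark 1.4.** The exponent $1/4$ also appears in variance estimation [13], where the bias is quadratic in $n^{-\alpha}$. Here the bias is linear in $f$, and the exponent has another source. The designs with $n\le N$ use about $N^2$ different times, and $f$ varies by about $N^{-2\alpha}$ between neighboring ones. This is smaller than $N^{-1/2}$ when $\alpha>1/4$.

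**Techniques behind the proofs.** The bias of our estimator is a quadrature error. Averaging such errors over the number of nodes is an idea of Bakhvalov, developed in [10], where a random shift of the nodes is added below smoothness $1/2$. Our nodes are fixed. We split $f$ into scales and reduce each scale to the variance of the number of reduced fractions in a short interval. That variance is bounded by the quantitative Duffin–Schaeffer theorem of Koukoulopoulos, Maynard and Yang [9]. For **Proposition 1.3(b)**, we build sample sizes from the divisors of one highly composite number, as in the examples of Duffin and Schaeffer [5] and Gál [6]. We then apply the van Trees inequality.

**Outline.** Section 2 shows what is lost by keeping every observation. Section 3 states the bounds on the bias, and Section 4 describes how sample sizes share their times. Section 5 gives numerical values, and Section 6 concludes. All proofs are collected in Section 7.

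## 2. The Special Case of $\lambda=1$

By Proposition 1.1, the estimator that keeps all the data is efficient at almost every $n$ when $\alpha>1/4$. One might therefore suspect that discarding is only a device of the proof. The next proposition shows that without it, our estimator obeys no bound of the form in Proposition 1.3(a), however little efficiency we ask for.

**Proposition 2.1.** *Let $1/4<\alpha<1/2$ and $u>0$. There is an $f\in C^\alpha$ with $f\ge1$ such that, for $r=1$ and every $\kappa\in(0,1)$, the estimator $\hat r_n^1$ satisfies*

$$\limsup_{N\to\infty}\frac{E_\kappa(N)}{N^{\frac1{2\alpha}-1}(\log N)^{u}}=\infty .$$

## 3. Bounding the Bias

Let $\mathcal F_d=\{a/d:1\le a\le d,\ \gcd(a,d)=1\}$. This set has $\varphi(d)$ elements, where $\varphi$ is Euler's function. For a function $g$ on $[0,1]$, put

$$P_d(g)=\sum_{t\in\mathcal F_d}g(t)-\varphi(d)\int_0^1g,\qquad \Delta_n(g)=\frac1n\sum_{d\mid2n,\ d\ge n/G_n}|P_d(g)| .$$

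For $e\mid n$, the times $p_i$ with $\gcd(i,n)=e$ form $\mathcal F_{n/e}$. For odd $e\mid n$, the times $t_i$ with $\gcd(2i-1,n)=e$ form $\mathcal F_{2n/e}$. Therefore

$$\Big|\frac1{|I_n|}\sum_{i\in I_n}g(p_i)-\int_0^1g\Big|\le\frac{\Delta_n(g)}\lambda,\qquad \Big|\frac1{|J_n|}\sum_{i\in J_n}g(t_i)-\int_0^1g\Big|\le\frac{\Delta_n(g)}\lambda. \tag{1}$$

An equally spaced grid of $H$ points has a total quadrature error of at most $[g]_\alpha H^{1-\alpha}$. The next lemma gives the same order for any collection of sets $\mathcal F_d$ with $H$ points in all, even when their errors are added in absolute value.

**Lemma 3.1.** *Let $0<\alpha<1/2$, $0<\eta\le1$, $Q\ge2$ and $H\ge Q^{1+\eta}$. If $\mathcal D$ is a set of positive integers not exceeding $Q$ and $\sum_{d\in\mathcal D}\varphi(d)\le H$, then*

$$\sum_{d\in\mathcal D}|P_d(g)|\le C_{\alpha,\eta}\,[g]_\alpha H^{1-\alpha}.$$

It yields an average bound and a counting bound for $\Delta_n$.

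**Lemma 3.2.** *Let $0<\alpha<1/2$ and $[g]_\alpha\le L$. Then*

$$\sum_{N/2<n\le N}\Delta_n(g)\le C_\alpha LN^{1-2\alpha}. \tag{2}$$

*Moreover, for $0<\delta\le N^{-1/2}$,*

$$\#\{N/2<n\le N:\Delta_n(g)>L\delta\}\le C_\alpha\,\frac{\delta^{-1/\alpha}}N\,\max_{n\le N}G_n. \tag{3}$$

## 4. Discussion on Shared Time Values

The factor $\max G_n$ in (3) arises because one set $\mathcal F_d$ can be retained by several sample sizes. When $n$ has many small prime factors, few of its times are already in lowest terms. Keeping a proportion $\lambda$ of the data then forces $G_n$ to be large. The Dickman distribution bounds how large it can be.

**Lemma 4.1.** *For $0<\lambda<1$, we have $G_n\le(\log n)^{u_\lambda+o(1)}$.*

Conversely, there are large families of sample sizes whose shared times can all be marked by the same two functions.

**Lemma 4.2.** *Let $1/4<\alpha<1/2$, $u>0$ and $F(u)<\lambda_0<1$. For each large $N$, there are a set $A$ of integers in $(N/4,N]$ and Lipschitz functions $T_1,T_2:[0,1]\to[0,1]$ with the following properties as $N\to\infty$, uniformly in $n\in A$.*

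*(i) $|A|\big/\big(N^{\frac1{2\alpha}-1}(\log N)^u\big)\to\infty$.*

*(ii) $[T_1]_\alpha+[T_2]_\alpha=o(\sqrt N)$.*

*(iii) For each $n\in A$, there are sets $I^*,J^*\subset\{1,\dots,n\}$ of size at most $\lambda_0n$, periodic with a period $m=o(n)$ that divides $n$, such that for all but $o(n)$ indices $i$,*

$$T_1(p_i)=\mathbf 1\{i\notin I^*\},\qquad T_2(t_i)=\mathbf 1\{i\notin J^*\},\qquad T_1(t_i)=T_2(p_i)=0 .$$

Perturbing $f$ with $T_1$ and $T_2$ hides a change in $r$ from nearly all observations outside $I^*$ and $J^*$. The same perturbation works for every $n\in A$.

## 5. Numerical Values

Since $\rho(x)=1-\log x$ on $[1,2]$, we have $F(u)=e^{-\gamma}u$ on $[0,1]$ and $F(u)=e^{-\gamma}(2u-1-u\log u)$ on $[1,2]$. In particular, $u_\kappa=e^\gamma\kappa$ for $\kappa\le e^{-\gamma}$. These formulas give the following values.

| Efficiency $\kappa$ | 0.281 | 0.561 | 0.781 | 0.906 |
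|---|---|---|---|---|
| Critical power $u_\kappa$ | 0.5 | 1 | 1.5 | 2 |

For example, take $\alpha=1/3$. An efficiency of $56\%$ can be guaranteed at all but $O(\sqrt N\log N)$ of the sample sizes up to $N$. An efficiency of $57\%$ cannot.

To illustrate the discarding rule, let $n=15015=3\cdot5\cdot7\cdot11\cdot13$. In each channel, the greatest common divisor equals $1$ for $5760$ indices and $3$ for $2880$ indices. Thus $\lambda=1/2$ gives $G_n=3$, and $8640$ readings of each signal are kept.

## 6. Conclusion

For a fixed signal with $\alpha>1/4$, alternating measurement costs nothing to first order at almost every sample size. The threshold $1/4$ is sharp. For $1/4<\alpha<1/2$, we found both the power of $N$ and the critical power of $\log N$ in the best possible bound on the number of exceptions.

We have not determined the behavior at the critical power $u=u_\kappa$ itself, and the lower bounds for a single function are proved along a subsequence of $N$. It would also be interesting to treat the times $t_i=(i-s)/n$ for other offsets $s$, especially irrational ones, where the decomposition into reduced fractions is no longer available.

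## 7. Proofs

The constants $c,C>0$ never depend on $n$ or $N$. We write $\mu$ for the Möbius function and $\tau$ for the divisor function, and we use $d/\varphi(d)\le\tau(d)=d^{o(1)}$. The proofs of the lemmas do not use the propositions.

Besides the elementary estimates of Chebyshev and Mertens, we rely on three published results.

**(A) The variance bound of Koukoulopoulos, Maynard and Yang** [9, Theorem 2]. Let $\psi:\mathbb N\to[0,1/2]$. Let $\mathcal N(x)$ count the coprime pairs $(a,d)\in\mathbb Z\times\mathbb N$ with $d\le Q$ and $|x-a/d|<\psi(d)/d$, and let $\Psi=\sum_{d\le Q}2\varphi(d)\psi(d)/d$. For every $\varepsilon>0$,

$$\int_0^1(\mathcal N(x)-\Psi)^2dx\le C_\varepsilon(\Psi+\Psi^{1+\varepsilon}),$$

where $C_\varepsilon$ depends only on $\varepsilon$.

**(B) The van Trees inequality** [8]. Suppose that a Gaussian model with fixed covariance has a mean depending smoothly on $\theta\in[-a,a]$, and Fisher information at most $\mathcal I$. Under the prior density $a^{-1}\cos^2(\pi\theta/2a)$, every estimator of $\theta$ has average squared loss at least $1/(\mathcal I+\pi^2/a^2)$.

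**(C) The Laplace transform of $F$** [12, Chapter III.5]. For $s\ge0$,

$$\int_0^\infty e^{-su}\,dF(u)=\exp\Big(-\int_0^1\frac{1-e^{-sx}}x\,dx\Big).$$

We begin by expressing the loss through quadrature errors. Let $\beta_k=\int_0^1f\chi_k$ and $f_K=\sum_{k<K}\beta_k\chi_k$, and put

$$b_n=\sum_{k<K}\Delta_n(f\chi_k),\qquad s_n=\frac1{|I_n|}\sum_{i\in I_n}(ff_K)(p_i)-\frac1{|J_n|}\sum_{i\in J_n}(ff_K)(t_i).$$

Note that $[f\chi_k]_\alpha\le CK$ for $k<K$.

**Lemma 7.1.** *Fix $0<\alpha<1/2$, $r$, a nonzero $f\in C^\alpha$ and $\lambda\in(0,1]$. Then $|s_n|\le Cb_n$, and the loss of $\hat r_n^\lambda$ satisfies*

$$\sqrt{R_n}=(1+o(1))\left(\frac{\sigma_1^2/|I_n|+r^2\sigma_2^2/|J_n|}{\|f\|^2}+\frac{r^2s_n^2}{\|f\|^4}\right)^{1/2}+O(n^{-\alpha/2}b_n).$$

*Proof.* The bound on $s_n$ follows from (1). By Möbius inversion,

$$P_d(g)=\sum_{e\mid d}\mu(d/e)\Big(\sum_{a=1}^eg(a/e)-e\int_0^1g\Big).$$

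The bracket has absolute value at most $[g]_\alpha e^{1-\alpha}$. Hence

$$\Delta_n(g)\le[g]_\alpha\,n^{-\alpha+o(1)}. \tag{4}$$

This holds uniformly in $g$, and for any exponent in $(0,1]$. In particular, $b_n\le n^{-\alpha+o(1)}$.

Let $\beta=(\beta_k)_{k<K}$, so that $\|\beta\|\to\|f\|$. By (1), both $\|\mathbb EX-r\beta\|$ and $\|\mathbb EY-\beta\|$ are $O(b_n)$. Each coordinate of $X$ and $Y$ is Gaussian with variance $O(1/n)$. Thus the event $\Omega=\{\|Y-\beta\|\le n^{-\alpha/2}\}$ fails with probability at most $\exp(-n^c)$ for large $n$.

Put $D=X-rY$. On $\Omega$, for large $n$,

$$\hat r_n^\lambda-r=\frac{\langle D,\beta\rangle+\langle D,Y-\beta\rangle}{\|Y\|^2},\qquad \|Y\|^2=(1+o(1))\|f\|^2 .$$

The second term of the numerator, restricted to $\Omega$, has root mean square $O\big(n^{-\alpha/2}(b_n+\sqrt{K/n})\big)$. The first term has mean $rs_n$ and variance

$$\frac{\sigma_1^2}{|I_n|^2}\sum_{i\in I_n}f_K(p_i)^2+\frac{r^2\sigma_2^2}{|J_n|^2}\sum_{i\in J_n}f_K(t_i)^2=(\|f\|^2+o(1))\Big(\frac{\sigma_1^2}{|I_n|}+\frac{r^2\sigma_2^2}{|J_n|}\Big).$$

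Here we applied (1) and (4) to $f_K^2$, whose Hölder constant is at most polynomial in $K$.

Finally, $|\hat r_n^\lambda|\le\sqrt n\,\|X\|$ always holds. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1/n)$ to the second moments of both $\hat r_n^\lambda-r$ and $\langle D,\beta\rangle$. The triangle inequality in $L^2$ completes the proof. ∎

*Proof of Proposition 1.1.* The Hölder spaces are nested, so we may assume $\alpha<1/2$. By (2),

$$\sum_{N/2<n\le N}b_n\le CK_N^2N^{1-2\alpha}.$$

In this range $K_n\ge K_N/2$. Markov's inequality therefore gives $b_n\le K_n^{5/2}n^{-2\alpha}$ for all but $O(NK_N^{-1/2})=o(N)$ of these $n$. So this bound holds for almost every $n$. If $\alpha>1/4$, it gives $b_n=o(n^{-1/2})$. Both claims now follow from Lemma 7.1 with $|I_n|=|J_n|=n$. ∎

*Proof of Proposition 1.2.* Let $v(n)$ be the exponent of $2$ in $n$. Choose $v_0$ with $2^{-v_0}\le\varepsilon/2$, and let $B=8\sqrt\Gamma/\varepsilon$. For $0\le v<v_0$, define

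$$\mathcal X_{k,v}=\{i/n:\ 1\le i\le n\le2^k,\ v(n)=v\},\qquad h_{k,v}(t)=\big(1-2\cdot4^k\operatorname{dist}(t,\mathcal X_{k,v})\big)_+ .$$

If $v(n)=v(n')$, then $2in'\ne(2j-1)n$, and hence

$$\Big|\frac in-\frac{2j-1}{2n'}\Big|\ge\frac1{2nn'} .$$

Thus, for every $n\le2^k$ with $v(n)=v$, the function $h_{k,v}$ equals $1$ at all the $p_i$ and $0$ at all the $t_i$.

For $k\ge k_0$ and $v<v_0$, let the variables $\theta_{k,v}$ be independent and uniform on $[0,B4^{-\alpha k}]$. Here $k_0\ge v_0$ is so large that their sum is always at most $\log2$. Put

$$r=\exp\Big(\sum_{k,v}\theta_{k,v}\Big),\qquad f=\exp\Big(-\sum_{k,v}\theta_{k,v}h_{k,v}\Big).$$

Then $1\le r\le2$ and $1/2\le f\le1$. Also $f\in C^\alpha$, since

$$|f(s)-f(t)|\le v_0B\sum_k4^{-\alpha k}\min(1,\,2\cdot4^k|s-t|)\le C|s-t|^\alpha .$$

Let $2^{k-1}<n\le2^k$ with $k\ge k_0$ and $v=v(n)<v_0$. Fix all the variables except $\theta_{k,v}$. The means $rf(p_i)$ and $f(t_i)$ do not depend on $\theta_{k,v}$, so neither does the distribution of the estimator. If two values $\theta,\theta'$ both give $R_n\le\Gamma n^{-4\alpha}$, the corresponding ratios satisfy

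$$|\theta-\theta'|\le|r-r'|\le2\sqrt\Gamma\,n^{-2\alpha}\le4\sqrt\Gamma\,4^{-\alpha k}.$$

So $R_n\le\Gamma n^{-4\alpha}$ has probability at most $4\sqrt\Gamma/B=\varepsilon/2$.

The integers with $v(n)\ge v_0$ have density at most $\varepsilon/2$. By Fatou's lemma, the expected lower density of $\{n:R_n\le\Gamma n^{-4\alpha}\}$ is at most $\varepsilon$. Some realization of $(r,f)$ therefore has the required property. ∎

*Proof of Proposition 1.3.* (a) Let $N/2<n\le N$, and suppose that

$$\Delta_n(f\chi_k)\le K_N^{-2}N^{-1/2}\quad\text{for all }k<K_N. \tag{5}$$

Then $b_n=o(n^{-1/2})$. For large $N$, Lemma 7.1 gives $R_n\le(1+o(1))V/(\lambda n)<V/(\kappa n)$.

Apply (3) to each $f\chi_k$, with $L=CK_N$ and $\delta=cK_N^{-3}N^{-1/2}$. The number of $n$ in this range that violate (5) is at most

$$CK_N^{1+3/\alpha}N^{\frac1{2\alpha}-1}\max_{n\le N}G_n\le N^{\frac1{2\alpha}-1}(\log N)^{u_\lambda+o(1)},$$

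by Lemma 4.1. Since $1/(2\alpha)>1$, summing over dyadic ranges proves (a).

(b) Let $\mathcal U_j$ be the set of $(r,f)$ with $f\ne0$ such that

$$E_\kappa(N)>jN^{\frac1{2\alpha}-1}(\log N)^u\quad\text{for some }N\ge j .$$

By Fatou's lemma, each $R_n$ is lower semicontinuous in $(r,f)$. Since $V$ is continuous, $\mathcal U_j$ is open. By Baire's theorem, it suffices to show that $\mathcal U_j$ is dense.

Fix $r_0\ne0$ and a nonzero $f_0\in C^\alpha$, and let $V_0$ be the corresponding value of $V$. Choose $F(u)<\lambda_0<\kappa_1<\kappa_2<\kappa$, and take $A,T_1,T_2$ from Lemma 4.2. Put

$$h_0=-\frac{r_0\sigma_2^2}{\sigma_1^2+r_0^2\sigma_2^2},\qquad h=h_0(1-T_1-T_2)-\frac{T_1}{r_0}.$$

For a constant $B$ chosen below, consider the submodel

$$r_\theta=r_0+\theta,\qquad f_\theta=f_0\,(1+\theta h),\qquad|\theta|\le B/\sqrt N .$$

By (ii), $(r_\theta,f_\theta)\to(r_0,f_0)$ in $\mathbb R\times C^\alpha$ as $N\to\infty$, uniformly in $\theta$.

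At a sample size $n\in A$, the Fisher information is

$$\frac1{\sigma_1^2}\sum_if_0(p_i)^2\big(1+(r_0+2\theta)h(p_i)\big)^2+\frac1{\sigma_2^2}\sum_if_0(t_i)^2h(t_i)^2 .$$

The function $h$ is bounded. By (iii), apart from $o(n)$ indices, $h(p_i)$ equals $h_0$ on $I^*$ and $-1/r_0$ off it. Likewise, $h(t_i)$ equals $h_0$ on $J^*$ and $0$ off it. Periodicity and the uniform continuity of $f_0$ give $\sum_{i\in I^*}f_0(p_i)^2=|I^*|\,\|f_0\|^2+o(n)$, and similarly for $J^*$. The information is therefore at most

$$(\lambda_0+o(1))\,n\|f_0\|^2\Big(\frac{(1+r_0h_0)^2}{\sigma_1^2}+\frac{h_0^2}{\sigma_2^2}\Big)=(\lambda_0+o(1))\frac n{V_0}.$$

Project the given estimator onto $[r_0-B/\sqrt N,\ r_0+B/\sqrt N]$, and call the resulting loss $\tilde R_n(\theta)$. Then $\tilde R_n\le R_n$ and $\tilde R_n\le4B^2/n$. Since $N<4n$, inequality (B) shows that the prior mean of $\tilde R_n$ is at least $V_0/(\kappa_1n)$, provided that $B$ is a large enough constant and $N$ is large. Hence the prior probability of $\tilde R_n>V_0/(\kappa_2n)$ is at least

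$$c_0=\frac{V_0}{4B^2}\Big(\frac1{\kappa_1}-\frac1{\kappa_2}\Big)>0 .$$

The prior is the same for all $n\in A$. Averaging over $A$, we find one $\theta$ for which $R_n>V_0/(\kappa_2n)$ holds for at least $c_0|A|$ sample sizes. For large $N$, the value of $V$ at $(r_\theta,f_\theta)$ satisfies $V/\kappa<V_0/\kappa_2$. So $E_\kappa(N)\ge c_0|A|$ there, and (i) gives $(r_\theta,f_\theta)\in\mathcal U_j$. This proves that $\mathcal U_j$ is dense. ∎

*Proof of Proposition 2.1.* Apply Lemma 4.2 with some $\lambda_0\in(F(u),1)$, and write $A_N$ and $T_{1,N}$ for the resulting objects. By (ii), we can choose $\theta_N>0$ with $\sqrt N\theta_N\to\infty$ and $\theta_N(1+[T_{1,N}]_\alpha)\to0$. Put

$$f=1+\sum_j\theta_{N_j}T_{1,N_j}.$$

We let $N_j$ grow so fast that the series converges in $C^\alpha$, that the sum $f^-$ of the terms preceding the $j$th has Lipschitz constant at most $\log N_j$, and that the terms following the $j$th sum to at most $1/N_j$.

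Let $N=N_j$ and $n\in A_N$. The cosine series of a Hölder function converges uniformly, so $1/2\le f_K\le C$ for large $j$. The Lipschitz constant of $f_K$ is $O(K^2)$.

Split the factor $f$ in $s_n$ into the three parts just described. The earlier and later terms contribute $O(\log N/N)$. By (iii), the $j$th term contributes at least $\theta_N\big((1-\lambda_0)/2-o(1)\big)$. Thus $s_n\ge c\theta_N$.

To bound $b_n$, apply (4) with exponent $1$ to $f^-\chi_k$, and use $\Delta_n(g)\le4\sup|g|$ for the rest. This gives $b_n=O(K\theta_N)$. By Lemma 7.1, $R_n\ge c\theta_N^2$. So $nR_n\to\infty$ uniformly over $n\in A_{N_j}$, and (i) completes the proof. ∎

*Proof of Lemma 3.1.* We may assume $[g]_\alpha=1$. Since $|P_1(g)|\le1$, we may also assume $1\notin\mathcal D$. For $d\ge2$, the set $\mathcal F_d$ is symmetric about $1/2$. We can therefore replace $g$ by $(g(t)+g(1-t))/2$, which extends to $\mathbb R/\mathbb Z$ with Hölder constant at most $1$. After splitting $\mathcal D$ according to the sign of $P_d(g)$, it suffices to bound $|\Lambda(g)|$, where $\Lambda=\sum_{d\in\mathcal D}P_d$.

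Let $\Phi=\sum_{d\in\mathcal D}\varphi(d)$. Let $\mathcal N_h(x)$ count the points of $\bigcup_{d\in\mathcal D}\mathcal F_d$ at distance less than $h$ from $x$ on $\mathbb R/\mathbb Z$. With $\varepsilon=1/2-\alpha$, we claim that

$$\int_0^1(\mathcal N_h-2h\Phi)^2\le C(hH)^{1+\varepsilon}\qquad(1/H\le h\le1/4). \tag{6}$$

For $h\le1/(2Q)$, this is (A) with $\psi(d)=dh\,\mathbf 1\{d\in\mathcal D\}$.

For larger $h$, we use Ramanujan sums. For $k\ge1$, let

$$S(k)=\sum_{d\in\mathcal D}\sum_{t\in\mathcal F_d}\exp(2\pi\mathrm ikt)=\sum_{d\in\mathcal D}\ \sum_{e\mid\gcd(d,k)}e\,\mu(d/e).$$

If $\nu_e$ is the number of multiples of $e$ in $\mathcal D$, then $|S(k)|^2\le\tau(k)\sum_{e\mid k}e^2\nu_e^2$. These $\nu_e$ distinct multiples have sum at least $e\nu_e^2/2$. With $\varepsilon'=\varepsilon\eta/2$, it follows that

$$\sum_ee\nu_e^2\le2\sum_{d\in\mathcal D}d\,\tau(d)\le CQ^{\varepsilon'}H,\qquad\text{and so}\qquad\sum_{k\le x}|S(k)|^2\le Cx^{1+\varepsilon'}Q^{\varepsilon'}H .$$

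Parseval's identity and dyadic summation now give

$$\int_0^1(\mathcal N_h-2h\Phi)^2\le2\sum_{k\ge1}|S(k)|^2\min(4h^2,k^{-2})\le C\,(Q/h)^{\varepsilon'}\,hH. \tag{7}$$

If $h>1/(2Q)$, then $Q/h\le2Q^2$ and $Q^\eta\le2hH$. So (7) implies (6) in this range.

Let $h_j=2^{-j}$, and choose $j_0$ with $1/H\le h_{j_0}<2/H$. Let $g_j(t)$ be the average of $g$ over $(t-h_j,t+h_j)$. The function $g_1$ is constant, so $\Lambda(g_1)=0$. Also

$$|\Lambda(g-g_{j_0})|\le2\Phi h_{j_0}^\alpha\le4H^{1-\alpha}.$$

For $2\le j\le j_0$, the value of $g_j-g_{j-1}$ at $t$ is the average over $(t-h_j,t+h_j)$ of

$$\tilde g_j(x)=g(x)-\tfrac12g(x+h_j)-\tfrac12g(x-h_j).$$

Since $|\tilde g_j|\le h_j^\alpha$, inequality (6) yields

$$|\Lambda(g_j-g_{j-1})|=\frac1{2h_j}\Big|\int_0^1\tilde g_j\,(\mathcal N_{h_j}-2h_j\Phi)\Big|\le Ch_j^{\alpha-1}(h_jH)^{\frac{1+\varepsilon}2}=CH^{1-\alpha}(h_jH)^{-\varepsilon/2}.$$

These bounds form a geometric series with sum $O(H^{1-\alpha})$. ∎

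Inequality (7) alone proves the lemma with an additional factor $H^{o(1)}$. Thus the threshold $1/4$ and the exponent $1/(2\alpha)-1$ do not depend on (A). We need (A) only to control the smaller factors.

*Proof of Lemma 3.2.* We may assume $L=1$. Lemma 3.1 with $H=Q^2$ gives $\sum_{d\le Q}|P_d(g)|\le CQ^{2-2\alpha}$. Summing over dyadic ranges of $d$, we obtain

$$\sum_{n\le N}n\Delta_n(g)\le2N\sum_{d\le2N}\frac{|P_d(g)|}d\le CN^{2-2\alpha}.$$

This proves (2).

For (3), we may assume that $N$ is large. Put

$$\mathcal D=\{d\le2N:|P_d(g)|>\delta\varphi(d)/4\},\qquad\Phi=\sum_{d\in\mathcal D}\varphi(d),\qquad H=\max(\Phi,\delta^{-1/\alpha}).$$

Then $H\ge N^{1/(2\alpha)}\ge(2N)^{1+\eta}$ for some $\eta=\eta(\alpha)\in(0,1]$. Lemma 3.1 gives $\delta\Phi/4\le CH^{1-\alpha}$, which forces $H\le C\delta^{-1/\alpha}$. A second application of the lemma gives

$$\sum_{d\in\mathcal D}|P_d(g)|\le C\delta^{1-1/\alpha}. \tag{8}$$

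Suppose that $N/2<n\le N$ and $\Delta_n(g)>\delta$. Since $\sum_{d\mid2n}\varphi(d)=2n$, the divisors outside $\mathcal D$ contribute at most $\delta n/2$ to $n\Delta_n(g)$. Those in $\mathcal D$ therefore contribute at least $\delta N/4$.

A given $d$ appears in $\Delta_n(g)$ only if $2n/d$ is a positive integer not exceeding $2G_n$. This happens for at most $2\max_{n\le N}G_n$ values of $n\le N$. Summing over $n$ and comparing with (8) proves (3). ∎

For the last two proofs, let $\xi_q$, indexed by the primes $q$, be independent with $\mathbb P(\xi_q\ge j)=q^{-j}$ for $j=0,1,\dots$. If $n=\prod_qq^{e_q}$ and $i$ is uniform on $\{1,\dots,n\}$, the Chinese remainder theorem gives

$$\gcd(i,n)\overset{d}{=}\prod_qq^{\min(\xi_q,e_q)}. \tag{9}$$

The same holds for $\gcd(2i-1,n)$, with the prime $2$ omitted. The following fact is classical.

**Lemma 7.2.** *Let $\Pi_Z=\prod_{q\le Z}q^{\xi_q}$. As $Z\to\infty$, the distribution of $\log\Pi_Z/\log Z$ converges to $F$. This remains true if the prime $2$ is omitted.*

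*Proof.* At $s\ge0$, the logarithm of the Laplace transform is

$$\sum_{q\le Z}\log\frac{1-q^{-1}}{1-q^{-1-s/\log Z}}=-\sum_{q\le Z}\frac{1-q^{-s/\log Z}}q+O\Big(\frac s{\log Z}\Big).$$

By Mertens' estimate $\sum_{q\le x}(\log q)/q=\log x+O(1)$, this converges to $-\int_0^1(1-e^{-sx})\,dx/x$. Now apply (C). The contribution of the prime $2$ tends to zero in probability. ∎

*Proof of Lemma 4.1.* At most $\log n/\log\log n$ primes larger than $\log n$ divide $n$. The probability that any of them contributes to (9) is at most $1/\log\log n$. Otherwise, the product in (9) is at most $\Pi_{\log n}$.

Fix $u>u_\lambda$. By Lemma 7.2, in each channel the proportion of indices whose greatest common divisor is at most $(\log n)^u$ is at least $F(u)-o(1)$. This exceeds $\lambda$ for large $n$, so $G_n\le(\log n)^u$. ∎

*Proof of Lemma 4.2.* Choose $u<u'<u''$ with $F(u'')<\lambda_0$, and put

$$G=(\log N)^{u''},\qquad Z=\frac{\log N}{(\log\log N)^2},\qquad k=\lceil\log\log N\rceil,\qquad M=\prod_{3\le q\le Z}q^k .$$

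By Chebyshev's bound, $M\le4^{kZ}=N^{o(1)}$.

*Step 1: good divisors.* Call $m\mid M$ *good* if $\gcd(i,m)\le G$ for at most $\lambda_0m$ residues $i$ modulo $m$. For a uniformly chosen divisor $m$, the exponents $e_q$ are independent and uniform on $\{0,\dots,k\}$. Hence

$$\mathbb P(\xi_q>e_q\text{ for some }3\le q\le Z)\le\sum_{q\le Z}\frac1{(k+1)(q-1)}=o(1).$$

Since $\log Z\sim\log\log N$, formula (9) and Lemma 7.2 show that $\mathbb P(\gcd(i,m)\le G)$, averaged over $m\mid M$, tends to $F(u'')$. By Markov's inequality, at least $c_1\tau(M)$ divisors are good, for a constant $c_1>0$.

*Step 2: a dyadic range.* For $U=1,2,4,\dots$, let $\mathcal M_U$ be the set of good divisors in $(U/2,U]$, and let

$$W_U=\frac GU\sum_{e\mid M,\ e\le U/G}e .$$

Summing a geometric series for each $e$ gives $\sum_UW_U\le2\tau(M)$, while $\sum_U|\mathcal M_U|\ge c_1\tau(M)$. We can therefore fix $U$ with $\mathcal M_U\ne\emptyset$ and $W_U\le(2/c_1)|\mathcal M_U|$. Both $U$ and $|\mathcal M_U|$ are $N^{o(1)}$.

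*Step 3: the sample sizes.* Let $\mathcal L$ be a set of $\lceil N^{1/(2\alpha)-1}(\log N)^{u'}/|\mathcal M_U|\rceil$ primes in $(N/(2U),N/U]$. Such a set exists because this interval contains $N^{1-o(1)}$ primes and $\alpha>1/4$. All these primes exceed $Z$. Define

$$A=\{m\ell:m\in\mathcal M_U,\ \ell\in\mathcal L\},\qquad\mathcal D=\{e\ell:e\mid M,\ e\le U/G,\ \ell\in\mathcal L\}.$$

The products $m\ell$ are distinct odd integers in $(N/4,N]$. Since $\alpha<1/2$, the rounding is negligible and $|A|\sim N^{1/(2\alpha)-1}(\log N)^{u'}$. This proves (i). Moreover,

$$\sum_{d\in\mathcal D}d\le|\mathcal L|\,\frac NG\,W_U\le C\,\frac{|A|N}G\le CN^{\frac1{2\alpha}}(\log N)^{u'-u''}. \tag{10}$$

*Step 4: the functions.* Put $\omega=N^{-1/(2\alpha)}(\log N)^{(u''-u')/2}$ and

$$\mathcal X_1=\Big\{\frac ad:d\in\mathcal D,\ 1\le a\le d\Big\},\qquad\mathcal X_2=\Big\{\frac{2a-1}{2d}:d\in\mathcal D,\ 1\le a\le d\Big\}.$$

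For $j=1,2$, let $T_j(t)=(1-\operatorname{dist}(t,\mathcal X_j)/\omega)_+$. Then $[T_j]_\alpha\le\omega^{-\alpha}=o(\sqrt N)$, which proves (ii).

*Step 5: the values at the sampling times.* Let $n=m\ell\in A$, and define

$$I^*=\Big\{i\le n:\frac m{\gcd(i,m)}>\frac UG\Big\},\qquad J^*=\Big\{i\le n:\frac m{\gcd(2i-1,m)}>\frac UG\Big\}.$$

Both sets have period $m$. They have at most $\lambda_0n$ elements, because $m$ is good, odd and at most $U$.

If $\ell\nmid i$, the reduced denominator of $p_i$ is $\ell m/\gcd(i,m)$. In that case $p_i\in\mathcal X_1$ exactly when $i\notin I^*$. Similarly, if $\ell\nmid2i-1$, then $t_i\in\mathcal X_2$ exactly when $i\notin J^*$. These two conditions exclude at most $2m=o(n)$ indices. The parity of the reduced denominators shows that $p_i\notin\mathcal X_2$ and $t_i\notin\mathcal X_1$ for every $i$.

At a sampling time, $T_1$ and $T_2$ equal the indicators of $\mathcal X_1$ and $\mathcal X_2$, unless that time lies at a distance in $(0,\omega)$ from some point of $\mathcal X_1\cup\mathcal X_2$. It remains to count such times. Fix $d\in\mathcal D$, and suppose that

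$$0<\Big|\frac j{2n}-\frac a{2d}\Big|<\omega,\qquad1\le j\le2n .$$

Then $jd-an$ is a nonzero multiple of $e=\gcd(n,d)$ with absolute value less than $2nd\omega$. There are at most $4nd\omega/e$ such values. Each determines $j$ modulo $n/e$, and so allows at most $2e$ values of $j$. By (10), the total number of these times is at most

$$8n\omega\sum_{d\in\mathcal D}d\le Cn(\log N)^{(u'-u'')/2}=o(n).$$

This proves (iii). ∎

## References

[1] A. Antos, L. Györfi and M. Kohler, *Lower bounds on the rate of convergence of nonparametric regression estimates*, J. Statist. Plann. Inference, 83 (2000).

[2] L. D. Brown, M. G. Low and L. H. Zhao, *Superefficiency in nonparametric function estimation*, Ann. Statist., 25 (1997).

[3] K. J. Coakley, D. S. Simons and A. M. Leifer, *Secondary ion mass spectrometry measurements of isotopic ratios: correction for time varying count rate*, Int. J. Mass Spectrom., 240 (2005).

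[4] M. H. Dodson, *A linear method for second-degree interpolation in cyclical data collection*, J. Phys. E, 11 (1978).

[5] R. J. Duffin and A. C. Schaeffer, *Khintchine's problem in metric Diophantine approximation*, Duke Math. J., 8 (1941).

[6] I. S. Gál, *A theorem concerning Diophantine approximations*, Nieuw Arch. Wiskunde, 23 (1949).

[7] Z. Gao and Y. Han, *Minimax optimal nonparametric estimation of heterogeneous treatment effects*, Advances in Neural Information Processing Systems, 33 (2020).

[8] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995).

[9] D. Koukoulopoulos, J. Maynard and D. Yang, *An almost sharp quantitative version of the Duffin–Schaeffer conjecture*, Duke Math. J., 174 (2025); arXiv:2404.14628.

[10] P. Kritzer, F. Y. Kuo, D. Nuyens and M. Ullrich, *Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension*, J. Approx. Theory, 240 (2019).

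[11] J. Markovic and L. Wang, *Estimating the ratio of two functions in a nonparametric regression model*, arXiv:1311.6844 (2013).

[12] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., American Mathematical Society, 2015.

[13] L. Wang, L. D. Brown, T. T. Cai and M. Levine, *Effect of mean on variance function estimation in nonparametric regression*, Ann. Statist., 36 (2008).
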